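\documentclass[review,onefignum,onetabnum]{siamart171218}

\usepackage{amsfonts,amssymb}
\usepackage{algorithmic}

\newsiamremark{assumption}{Assumption}
\newsiamremark{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}

\headers{Parameterized DR splitting for Hankel approximation}{}

\title{Parameterized Douglas--Rachford splitting finds the nearest low rank Hankel matrix under a spectral noise bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We apply parameterized Douglas--Rachford splitting to the nonconvex problem of finding the Hankel matrix of rank at most $r$ nearest to a given square Hankel matrix in the Frobenius norm. Suppose that the data differ from a Hankel matrix $M$ of rank $r$ by at most $c\,r^{-7}\sigma_r(M)$ in the spectral norm, where $c$ is an absolute constant. We prove that the nearest matrix is unique and that the method converges to it from every starting point, for every step-size $\gamma\ge2$. From the natural starting point the convergence is linear, at a rate bounded in terms of $r$ and $\gamma$ alone. The constants do not depend on the size of the matrix, its condition number, or the separation and damping of the underlying exponentials. The main tool is a new factorization theorem for polynomials with prescribed zeros. For sums of undamped exponentials in white Gaussian noise, a weighted form of the method converges to the exact maximum likelihood estimator among sequences of Hankel rank at most $r$. For fixed $r$, this holds at noise levels within logarithmic factors of the information-theoretic limit.
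\end{abstract}

\begin{keywords}
parameterized Douglas--Rachford splitting; nonconvex best approximation; global convergence; Hankel low rank approximation; weak factorization; maximum likelihood estimation
\end{keywords}

\begin{AMS}
90C26, 65K05, 15B05, 47B35, 94A12
\end{AMS}

\section{Introduction}
Douglas--Rachford (DR) splitting minimizes a sum $f+g$ by using the proximal mappings of the two terms separately \cite{LM}. Applied to two convex sets $A$ and $B$, it finds some point of $A\cap B$. Arag\'on Artacho and Campoy \cite{AC} showed that shortening its two reflections turns it into a method for the best approximation problem
\begin{equation}\label{bap}
\min_{x\in A\cap B}\|x-q\|.
\end{equation}
Wang and Wang \cite{WW} studied a closely related scheme, the parameterized Douglas--Rachford (PDR) method
\begin{equation}\label{pdr}
u^{t+1}=\mathrm{prox}_{\gamma f}(x^t),\quad
v^{t+1}\in\mathrm{prox}_{\gamma g}(\alpha u^{t+1}-x^t),\quad
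x^{t+1}=x^t+v^{t+1}-u^{t+1}.
\end{equation}
Here $1<\alpha\le2$, and $\alpha=2$ gives the DR method.

Bian and Zhang \cite{BZ} extended \eqref{pdr} to nonconvex problems, building on the analysis of DR splitting by Li and Pong \cite{LP}; see also \cite{TP}. Their theory needs a smooth $f$ and a small step-size, and it yields stationary points. Their experiments with sparsity and rank constraints start from much larger step-sizes and often reach global solutions. This raises the question of whether the method still does what it was designed for, namely solve \eqref{bap}, when one of the sets is a rank constraint.

The classical instance is the Hankel low rank approximation problem
\begin{equation}\label{hankel}
\min\big\{\|X-Y\|_F:\ X\in\CC^{n\times n}\text{ is Hankel},\ \rank X\le r\big\},
\end{equation}
where $Y$ is a Hankel matrix. It amounts to fitting a sum of $r$ exponentials, or a limit of such sums, to $2n-1$ samples, and it is basic in system identification and spectral estimation. For infinite matrices and the spectral norm, the solution is given by the Adamjan--Arov--Kre\u{\i}n theorem \cite{AAK}. Nothing comparable is available for \eqref{hankel}, which Grussler and Giselsson \cite{GG} describe as unsolved. Cadzow's alternating projections \cite{Cad} converge locally \cite{AnC1}, but in general not to the nearest point. Exact algebraic methods \cite{OSS} are limited to small instances, and the case $r=1$ is treated in \cite{KPP}. Recovery guarantees for nonconvex Hankel methods, such as \cite{CWW}, assume incoherence, which is usually derived from a separation of the frequencies.

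The work closest to ours uses splitting and convex relaxation. Condat and Hirabayashi \cite{CH} proposed a splitting heuristic for the problem. Grussler, Rantzer and Giselsson \cite{GRG} and Andersson and Carlsson \cite{AnC2} minimize a convex envelope and give a condition, to be checked afterwards, under which this solves \eqref{hankel}. Under that condition, nonconvex DR splitting converges in a neighborhood of the solution whose radius grows with $\gamma$ \cite{GG}. Cifuentes \cite{Cif} proved that a larger semidefinite relaxation is exact for sufficiently small noise. To our knowledge, no earlier result gives an explicit noise level at which such a relaxation is exact for all signals. The difficulty is that the exponents may be damped and arbitrarily close together, and estimates based on Vandermonde matrices then break down.

In this paper we remove this difficulty. Let $Y=M+E$, where $M$ is a Hankel matrix of rank $r<n$, and suppose that
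\[
\|E\|_{\op}\le c_0\,r^{-7}\sigma_r(M)
\]
for an absolute constant $c_0$. We prove that \eqref{hankel} has a unique solution and that the PDR method converges to it from every starting point, for all $\alpha\in(1,2]$ and $\gamma\ge2$. Started at $Y$ with $\gamma=2$, it reaches accuracy $\delta\sigma_r(M)$ after $O(r^{13}\log(2/\delta))$ truncated singular value decompositions (\cref{thm:main}). The hypothesis is optimal apart from the factor $c_0r^{-7}$. It also makes the relaxation of \cite{GRG,AnC2} exact. For undamped signals in white Gaussian noise of standard deviation $s$, we compute the maximum likelihood estimator in the same way, provided that $\sigma_r(M)\ge Cr^{10}s\sqrt n\log^3n$ (\cref{thm:ml}).

These results rest on a geometric fact. At every square Hankel matrix of rank $r<n$, the Hankel subspace meets the manifold of rank $r$ matrices at an angle of at least $c\,r^{-13/2}$ (\cref{thm:angle}). We deduce this from a weak factorization theorem for polynomials in which both factors must vanish at $r$ prescribed points (\cref{thm:factor}). Without prescribed zeros, that theorem is the known finite form of Nehari's theorem \cite{Roc,BT,Vol}.

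The paper is organized as follows. \Cref{sec:notation} collects notation and facts on polynomials and Hankel matrices. In \cref{sec:convergence} we state the algorithm and prove the factorization, angle and convergence theorems. \Cref{sec:examples} contains the applications, and \cref{sec:conclude} discusses the limits of the results.

\section{Notation and preliminaries}
\label{sec:notation}

Throughout, $1\le r<n$ and $m=n-r$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. On $\CC^{n\times n}$ we use the inner product $\langle A,B\rangle=\mathrm{Re}\,\mathrm{tr}(A^*B)$ and the Frobenius, spectral and nuclear norms $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_*$. We write $C(r)$ for the set of matrices of rank at most $r$, and $\cI_S$ and $\cP_S$ for the indicator function and the projector of a closed set $S$. The elements of $\cP_{C(r)}(Z)$ are the truncated singular value decompositions of $Z$.

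\begin{definition}[tangent space]
Let $X$ have rank $r$, and let $P$ and $Q$ be the orthogonal projectors onto the ranges of $X$ and $X^*$. The tangent space $T$ at $X$ is the range of the orthogonal projector $\cP_TA=PA+(I-P)AQ$.
\end{definition}

Thus $T^\perp=\{W:X^*W=0,\ WX^*=0\}$, the elements of $T$ have rank at most $2r$, and
\begin{equation}\label{PT}
\|\cP_TA\|_F\le\|PA\|_F+\|AQ\|_F,\qquad \|\cP_TA\|_F\le\sqrt{2r}\,\|A\|_{\op}.
\end{equation}

Let $\Pi_k$ be the space of complex polynomials of degree less than $k$, identified with $\CC^k$ through the coefficients. For a polynomial $p$, $\|p\|_q$ is its $L^q$ norm for the normalized measure on the unit circle $\TT$. In particular, $\|p\|_2$ is the Euclidean norm of its coefficients. We use two classical facts \cite{Zyg}. Bernstein's inequality states that $\|p'\|_q\le k\|p\|_q$ for $p\in\Pi_k$ and $q\in\{1,\infty\}$. The Fej\'er--Riesz theorem states that a nonnegative trigonometric polynomial of degree less than $k$ equals $|p|^2$ on $\TT$ for some $p\in\Pi_k$.

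Indices of vectors and matrices start at $0$. A vector $y\in\CC^N$ defines the functional $\Lambda_y(p)=\sum_ky_kp_k$ on $\Pi_N$. For $y\in\CC^{2n-1}$, let $H(y)=(y_{i+j})_{0\le i,j<n}$, and let $\cH$ be the space of these Hankel matrices. Then
\[
q^TH(y)p=\Lambda_y(pq),\qquad \|H(y)\|_F^2=\sum_kw_k|y_k|^2,\qquad w_k=\min\{k+1,\,2n-1-k\}.
\]

\begin{definition}[symbol]
The symbol of $A\in\CC^{n\times n}$ is the polynomial $\varphi_A(z)=\sum_{i,j}\overline{A_{ij}}\,z^{i+j}$.
\end{definition}

We have $\mathrm{tr}(A^*H(y))=\Lambda_y(\varphi_A)$, so $A\in\cH^\perp$ if and only if $\varphi_A=0$. The matrix $\overline{qp^T}$ has symbol $pq$. By the singular value decomposition and the Cauchy--Schwarz inequality,
\begin{equation}\label{L1}
\|\varphi_A\|_1\le\|A\|_*.
\end{equation}

We need Sylvester's theorem on Hankel kernels \cite{HR,IK}: if $X\in\cH$ has rank $r<n$, then
\begin{equation}\label{kernel}
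\ker X=a\,\Pi_m\quad\text{for a nonzero polynomial $a$ of degree at most $r$.}
\end{equation}
Since $X=X^T$, the space $T^\perp$ is then spanned by the matrices $\overline{qp^T}$ with $p,q\in a\Pi_m$. The symbols of its elements therefore form the space $a^2\Pi_{2m-1}$. The next lemma is known (see, e.g., \cite{ZG}), and we include a short proof.

\begin{lemma}\label{lem:curve}
Let $X=H(x)$ have rank $r$. Every element of $T\cap\cH$ is the velocity at $X$ of a smooth curve in $\cH\cap C(r)$.
\end{lemma}
\begin{proof}
We have $H(y)\in T$ if and only if $\Lambda_y$ vanishes on $a^2\Pi_{2m-1}$. Hence $T\cap\cH$ has complex dimension $2r$. Also, $\Lambda_x$ vanishes on $a\Pi_{2n-1-r}$ by \eqref{kernel}.

For $b\in\Pi_{r+1}$ and small real $t$, let $S_t$ be the space of all $y$ such that $\Lambda_y$ vanishes on $(a+tb)\Pi_{2n-1-r}$. It has dimension $r$ and depends smoothly on $t$. Moreover $H(S_t)\subset C(r)$, since these matrices vanish on $(a+tb)\Pi_m$. As $y_0$ runs through $S_0$, the velocities of the curves $\cP_{S_t}(x+ty_0)$ run through all solutions $y$ of
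\begin{equation}\label{velocity}
\Lambda_y(aq)=-\Lambda_x(bq)\qquad(q\in\Pi_{2n-1-r}).
\end{equation}
Taking $q\in a\Pi_{2m-1}$ shows that $H(y)\in T$. If the right-hand side of \eqref{velocity} vanishes identically, then $b\Pi_m\subset a\Pi_m$, so $b$ is a scalar multiple of $a$. As $b$ varies, the solutions of \eqref{velocity} therefore fill a space of dimension $2r$.
\end{proof}

\section{The algorithm and its global convergence}
\label{sec:convergence}

We consider the slightly more general problem
\begin{equation}\label{model}
\min_X\ f(X)+h(X),\qquad h(X)=\tfrac12\|X-Y\|_F^2+\cI_{C(r)}(X),
\end{equation}
where $f$ is proper, closed and convex. Problem \eqref{hankel} is the case $f=\cI_{\cH}$. As observed in \cite{BZ}, the iteration \eqref{pdr} adds the term $\frac{2-\alpha}{2\gamma}\|\cdot\|^2$ to the objective, and one can compensate by subtracting it from $g$. Taking $g=h-\frac{2-\alpha}{2\gamma}\|\cdot\|_F^2$ gives \cref{alg:PDR}. When $f=\cI_\cH$, its first step averages $X^t$ along the antidiagonals.

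\begin{algorithm}
\caption{PDR splitting for nearest low rank matrices}
\label{alg:PDR}
\begin{algorithmic}
\STATE{{\bf Step 0.} Choose $\alpha\in(1,2]$, $\gamma\ge2$ and $X^0\in\CC^{n\times n}$.}
\STATE{{\bf Step 1.} For $t=0,1,2,\dots$, set
\[
\begin{cases}
U^{t+1}=\mathrm{prox}_{\gamma f}(X^t),\\[1mm]
V^{t+1}\in\cP_{C(r)}(Z^{t+1}),\qquad Z^{t+1}=\dfrac{\alpha U^{t+1}-X^t+\gamma Y}{\alpha-1+\gamma},\\[2mm]
X^{t+1}=X^t+V^{t+1}-U^{t+1}.
\end{cases}
\]}
\end{algorithmic}
\end{algorithm}

We first reduce convergence to the existence of a dual matrix. The condition below is a quantitative form of the zero duality gap condition of \cite{GRG,GG}.

\begin{definition}[certificate]
Let $\hX$ have rank $r$ and tangent space $T$. A certificate for $\hX$ is a matrix $W\in T^\perp$ such that
\[
Y-\hX-W\in\partial f(\hX),\qquad \|W\|_{\op}\le\tfrac14\sigma_r(\hX).
\]
\end{definition}

\begin{theorem}[convergence in the presence of a certificate]\label{thm:cert}
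Let $W$ be a certificate for $\hX$, and put $B=Y-\hX-W$ and $X^\star=\hX+\gamma B$. Then $\hX$ is the unique global minimizer of \eqref{model}. Every sequence generated by \cref{alg:PDR} satisfies
\begin{equation}\label{fejer}
\|X^{t+1}-X^\star\|_F^2\le\|X^t-X^\star\|_F^2-\|u-\beta v\|_F^2-\frac\gamma4\|v\|_F^2,
\end{equation}
where $\beta=\alpha-1$, $u=U^{t+1}-\hX$ and $v=V^{t+1}-\hX$. In particular, $U^t\to\hX$ and $V^t\to\hX$.
\end{theorem}
\begin{proof}
The matrix $\hX$ is a point of $C(r)$ nearest to $\hX+4W$. Hence
\begin{equation}\label{normal}
\langle W,V-\hX\rangle\le\tfrac18\|V-\hX\|_F^2\qquad(V\in C(r)).
\end{equation}
Expanding the square in $h$ gives, for all $V$,
\begin{equation}\label{growth}
h(V)\ge h(\hX)-\langle B,V-\hX\rangle+\tfrac38\|V-\hX\|_F^2 .
\end{equation}
Adding $f(V)\ge f(\hX)+\langle B,V-\hX\rangle$ proves the first claim.

The rest is the usual Fej\'er argument, with \eqref{normal} in place of convexity. Put $b=X^t-U^{t+1}-\gamma B$. Then $X^t-X^\star=u+b$ and $X^{t+1}-X^\star=v+b$, and the monotonicity of $\partial f$ gives $\langle u,b\rangle\ge0$. Furthermore,
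\begin{equation}\label{Z}
(\beta+\gamma)(Z^{t+1}-\hX)=\beta u-b+\gamma W.
\end{equation}
Since $V^{t+1}$ is at least as close to $Z^{t+1}$ as $\hX$ is, $\|v\|_F^2\le2\langle v,Z^{t+1}-\hX\rangle$. With \eqref{normal} and \eqref{Z}, this yields
\[
2\langle v,b\rangle\le2\beta\langle u,v\rangle-\big(\beta+\tfrac34\gamma\big)\|v\|_F^2 .
\]
Using also $\|b\|_F^2\le\|u+b\|_F^2-\|u\|_F^2$, we obtain
\[
\|v+b\|_F^2\le\|u+b\|_F^2-\|u-\beta v\|_F^2-\big(\tfrac34\gamma-1+\beta-\beta^2\big)\|v\|_F^2 .
\]
The last coefficient is at least $\gamma/4$, which proves \eqref{fejer}. Summing over $t$ gives the convergence.
\end{proof}

The main task is to construct a certificate. In view of \eqref{kernel}, we must write a polynomial divisible by $a^2$ as a sum of products of polynomials divisible by $a$, with control of both degrees and norms. General inequalities for doubling weights \cite{MT} are not well suited to this, since the doubling constant of $|a|^2$ can be exponential in $r$. We use Hermite interpolation at extremal points instead, an idea that goes back to Fej\'er \cite{Fej}.

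\begin{theorem}[factorization with prescribed zeros]\label{thm:factor}
Let $a$ be any nonzero polynomial of degree at most $r$, and let $\varphi\in a^2\Pi_{2m-1}$. There are $p_i,q_i\in a\Pi_m$, $1\le i\le4$, such that
\[
\varphi=\sum_{i=1}^4p_iq_i,\qquad \sum_{i=1}^4\|p_i\|_2\|q_i\|_2\le Cr^6\|\varphi\|_1 .
\]
\end{theorem}
\begin{proof}
Write $\varphi=a^2\psi$. If $m=1$, then $\psi$ is constant and $\varphi=(a\psi)\,a$ is the required factorization. So let $m\ge2$, and put $d(z,\zeta)=n|z-\zeta|$. We divide the proof into five steps.

{\bf Step 1.} {\it Choice of separated nodes.}
Let $\zeta_1,\dots,\zeta_m\in\TT$ be weighted Fekete points, that is, maximizers of
\[
\prod_{j<k}|\zeta_j-\zeta_k|\ \prod_j|a(\zeta_j)|.
\]
They are distinct and are not zeros of $a$. Define
\[
L_j(z)=\frac{a(z)}{a(\zeta_j)}\prod_{k\ne j}\frac{z-\zeta_k}{\zeta_j-\zeta_k}\ \in\ a\Pi_m\subset\Pi_n .
\]
Replacing $\zeta_j$ by $z\in\TT$ multiplies the maximized product by $|L_j(z)|$, so $\|L_j\|_\infty\le1$. By Bernstein's inequality and the maximum principle,
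\begin{equation}\label{bern}
|L_j^{(i)}(z)|\le n^i\qquad(|z|\le1,\ i\ge0).
\end{equation}
Since $L_j(\zeta_j)=1$ and $L_j(\zeta_k)=0$ for $k\ne j$, we get $d_{jk}:=d(\zeta_j,\zeta_k)\ge1$. So for $z\in\TT$, at most $1+\pi R$ nodes satisfy $d(z,\zeta_j)\le R$. Consequently
\begin{equation}\label{tail}
\sum_{j:\ d(z,\zeta_j)\ge R}d(z,\zeta_j)^{-2}\le\frac CR\qquad(z\in\TT,\ R\ge1).
\end{equation}

{\bf Step 2.} {\it For every $z_0\in\TT$ there is a node with $d(z_0,\zeta_j)\le Cr$.}
This is trivial if $n<16r$. Let $n\ge16r$, and rotate so that $z_0=1$. Put $\ell=\lfloor m/(2r+2)\rfloor\ge n/(9r)$ and
\[
K(z)=\frac1\ell\sum_{i=0}^{\ell-1}z^i,\qquad p=aK^{2r+2}\in a\Pi_m .
\]
Let $A$ be the maximum of $|a|$ on the arc $J=\{e^{i\theta}:|\theta|\le1/\ell\}$. On $J$ we have $|K|\ge\cos\frac12\ge\frac12$, so $\|p\|_\infty\ge4^{-r-1}A$.

Now let $z\in\TT$ and $t=\ell|z-1|\ge1$. Take $r+1$ equally spaced points of $J$, including its endpoints. The $i$th and $i'$th points are at distance at least $|i-i'|/(r\ell)$, and each point is within $2t/\ell$ of $z$. Lagrange interpolation gives
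\[
|a(z)|\le A\sum_{i=0}^r\frac{(2rt)^r}{i!\,(r-i)!}=A\frac{(4rt)^r}{r!}\le A(4et)^r .
\]
Since $|K(z)|\le2/t$, it follows that $|p(z)|\le4A(16e/t)^rt^{-2}$.

Suppose that $\ell|\zeta_j-1|\ge R\ge1$ for all $j$. By \eqref{tail}, $\sum_j(\ell|\zeta_j-1|)^{-2}\le Cn/(\ell R)\le Cr/R$. Because $p=\sum_jp(\zeta_j)L_j$, we obtain
\[
4^{-r-1}A\le\sum_j|p(\zeta_j)|\le CA\Big(\frac{16e}R\Big)^r\frac rR .
\]
This is false, for all $r\geq 1$, if $R$ is a large absolute constant. Hence some node satisfies $d(1,\zeta_j)\le Rn/\ell\le9Rr$.

Applying this to the midpoint of the arc between adjacent nodes, we also see that for each $k$ there is $k'\ne k$ with $d_{kk'}\le Cr$.

{\bf Step 3.} {\it A localized interpolation formula.}
Let $I_k$ be the set of points of $\TT$ for which $\zeta_k$ is a nearest node, and put
\[
s_j=\sum_{i=0}^4n^{-i}|\varphi^{(i)}(\zeta_j)|.
\]
We claim that
\begin{equation}\label{local}
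|\varphi(z)|\le Cr^4\sum_{j=1}^m\frac{s_j}{(1+d_{jk})^2}\,|L_j(z)|^2\qquad(z\in I_k).
\end{equation}
Fix $k$ and define
\[
Q_k=L_k^2,\qquad Q_j(z)=L_j(z)^2\Big(\frac{z-\zeta_k}{\zeta_j-\zeta_k}\Big)^3\quad(j\ne k).
\]
Let $S_j$ be the Taylor polynomial of $\varphi/Q_j$ at $\zeta_j$, of degree $4$ if $j=k$ and of degree $1$ otherwise. Then
\begin{equation}\label{hermite}
\varphi=\sum_{j=1}^mS_jQ_j .
\end{equation}
Indeed, the difference of the two sides is $a^2$ times a polynomial of degree at most $2m+2$. This polynomial vanishes to order $5$ at $\zeta_k$ and to order $2$ at the other nodes, so it has $2m+3$ zeros.

In the variable $n(z-\zeta_j)$, the function $Q_j$ has value $1$ at $\zeta_j$, and its first four derivatives there are bounded by $C$. This follows from \eqref{bern} and the separation of the nodes. Therefore
\[
|S_k(z)|\le Cs_k\big(1+d(z,\zeta_k)\big)^4,\qquad |S_j(z)|\le Cs_j\big(1+d(z,\zeta_j)\big)\quad(j\ne k).
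\]
For $z\in I_k$, Step 2 gives $d(z,\zeta_k)\le Cr$. For $j\ne k$ we then have $1+d(z,\zeta_j)\le Cr\,d_{jk}$ and $|Q_j(z)|\le Cr^3d_{jk}^{-3}|L_j(z)|^2$. Substituting these bounds in \eqref{hermite} proves \eqref{local}.

{\bf Step 4.} {\it A majorant that is a sum of squares.}
For each pair $(j,k)$ choose $k'\ne j$ with $d_{kk'}\le Cr$. We take $k'=k$ if $j\ne k$, and use the end of Step 2 if $j=k$. Put
\[
L_{jk}(z)=\frac{L_j(z)}{n(z-\zeta_{k'})}\ \in\ a\Pi_m .
\]
By \eqref{bern}, $|L_{jk}(z)|\le\min\{1,1/d(z,\zeta_{k'})\}$ on $\TT$, so $\|L_{jk}\|_2^2\le C/n$. On $I_k$ we have $|L_j|\le Cr|L_{jk}|$. Thus \eqref{local} gives
\[
|\varphi|\le G:=Cr^6\sum_{j,k}\frac{s_j}{(1+d_{jk})^2}\,|L_{jk}|^2\quad\text{on }\TT,
\]
and $\|G\|_1\le Cr^6n^{-1}\sum_js_j$ by \eqref{tail}.

The open arcs of length $1/n$ centered at the nodes are disjoint. Comparing the value of a polynomial $\chi$ at each node with its mean on the corresponding arc, we get
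\[
\sum_j|\chi(\zeta_j)|\le2\pi\big(n\|\chi\|_1+\|\chi'\|_1\big).
\]
Apply this to $\chi=\varphi^{(i)}$ and use Bernstein's inequality in $L^1$. The result is $\sum_js_j\le Cn\|\varphi\|_1$, so
\begin{equation}\label{Gnorm}
\|G\|_1\le Cr^6\|\varphi\|_1 .
\end{equation}

{\bf Step 5.} {\it Factorization.}
We have $G=|a|^2G_0$, where $G_0$ is a trigonometric polynomial of degree less than $m$ with $G_0\ge|\psi|$. On $\TT$, write $z^{1-m}\psi=\psi_1+i\psi_2$ with real trigonometric polynomials $\psi_1,\psi_2$ of degree less than $m$. By the Fej\'er--Riesz theorem, there are $b_1,\dots,b_4\in\Pi_m$ with
\[
|b_1|^2,\,|b_2|^2=\tfrac12(G_0\pm\psi_1),\qquad |b_3|^2,\,|b_4|^2=\tfrac12(G_0\pm\psi_2).
\]
For $b\in\Pi_m$, let $b^\sharp\in\Pi_m$ be the polynomial equal to $z^{m-1}\overline{b}$ on $\TT$. Then
\[
\psi=b_1b_1^\sharp-b_2b_2^\sharp+i\,b_3b_3^\sharp-i\,b_4b_4^\sharp,\qquad \sum_{j=1}^4\|ab_j\|_2\|ab_j^\sharp\|_2=2\|G\|_1 .
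\]
Multiplying by $a^2$ and using \eqref{Gnorm} completes the proof.
\end{proof}

\begin{theorem}[uniform angle]\label{thm:angle}
There is an absolute constant $C_1\geq 1$ such that the following holds with $\tau=C_1r^{13/2}$. Let $X\in\cH$ have rank $r$ and tangent space $T$. For every $A$ orthogonal to $T\cap\cH$, there is $B\in\cH^\perp$ with
\[
\cP_TB=\cP_TA,\qquad \|B\|_F\le\tau\|\cP_TA\|_F .
\]
In particular, the sine of the Friedrichs angle between $T$ and $\cH$ is at least $1/\tau$.
\end{theorem}
\begin{proof}
The matrix $A_1=\cP_TA$ lies in $(T\cap\cH)^\perp=T^\perp+\cH^\perp$. Its symbol therefore belongs to $a^2\Pi_{2m-1}$, with $a$ as in \eqref{kernel}. By \eqref{L1}, $\|\varphi_{A_1}\|_1\le\sqrt{2r}\|A_1\|_F$. Factor $\varphi_{A_1}$ by \cref{thm:factor}, and put $W=\sum_i\overline{q_ip_i^T}\in T^\perp$. Then $\varphi_W=\varphi_{A_1}$ and $\|W\|_F\le Cr^{13/2}\|A_1\|_F$. So $B=A_1-W$ has the required properties.

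If in addition $A\in T$, then $\|A\|_F^2=\langle A,B\rangle\le\tau\|A\|_F\|\cP_{\cH^\perp}A\|_F$. This is the bound on the angle.
\end{proof}

We now return to \eqref{hankel}. The absolute constant $c_0>0$ below is fixed in the proof of the next theorem.

\begin{assumption}\label{ass}
$Y=M+E$, where $M,E\in\cH$, $\rank M=r<n$, and
\[
\|E\|_{\op}\le c_0\,r^{-7}\sigma_r(M).
\]
\end{assumption}

\begin{theorem}[global convergence to the nearest Hankel matrix]\label{thm:main}
Let \cref{ass} hold, and run \cref{alg:PDR} with $f=\cI_\cH$, $\alpha\in(1,2]$ and $\gamma\ge2$.
\begin{itemize}
\item[(i)] Problem \eqref{hankel} has a unique solution $\hX$. It has a certificate, and $\|\hX-M\|_F\le2\sqrt{2r}\,\|E\|_{\op}$.
\item[(ii)] For every $X^0$ and every choice of the projections, $U^t\to\hX$ and $V^t\to\hX$.
\item[(iii)] If $X^0=Y$, then for all $t\ge1$,
\[
\|V^{t+1}-\hX\|_F^2\le\gamma\,\sigma_r(M)^2\Big(1-\frac c{\gamma r^{13}}\Big)^{t-1}.
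\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sharp}
\begin{itemize}
\item[1.] Uniqueness can fail when $\|E\|_{\op}=\sigma_r(M)$. Let $y_k=\sum_{j=0}^rz_j^k$ with distinct $n$th roots of unity $z_j$. Then $H(y)$ has $r+1$ singular values equal to $n$, and deleting any one term gives a solution of \eqref{hankel}.
\item[2.] A power of $r$ is necessary in \cref{thm:angle}. Let $e_k$ denote the coordinate vectors, and take $n>2r$ and $X=H(e_{r-1})$, so that $a=z^r$. The matrix $H(e_{2r})$ is orthogonal to $T\cap\cH$, and its projection onto $T^\perp$ keeps one of its $2r+1$ nonzero entries. The sine of the angle is thus at most $(2r+1)^{-1/2}$.
\item[3.] If $Y$ is real, then so is $\hX$, by uniqueness. Reversing the order of the columns gives the same results for Toeplitz matrices.
\end{itemize}
\end{remark}

\begin{proof}
Put $\varepsilon=\|E\|_{\op}$. We divide the proof into three steps.

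{\bf Step 1.} {\it Construction of a certificate.}
Let $\hX$ be a solution of \eqref{hankel}, which exists because the feasible set is closed. From $\|\hX-Y\|_F\le\|M-Y\|_F$ we get
\[
\|\hX-M\|_F^2\le2\langle E,\hX-M\rangle\le2\sqrt{2r}\,\varepsilon\|\hX-M\|_F .
\]
So $\|\hX-M\|_F\le2\sqrt{2r}\,\varepsilon$, and $\sigma_r(\hX)\ge\sigma_r(M)/2$ if $c_0$ is small.

Let $T$ be the tangent space at $\hX$, and let $A=Y-\hX$. By \cref{lem:curve}, $A$ is orthogonal to $T\cap\cH$. By \eqref{PT}, $\|\cP_TA\|_F\le3\sqrt{2r}\,\varepsilon$. Take $B\in\cH^\perp=\partial f(\hX)$ from \cref{thm:angle}, and put $W=A-B\in T^\perp$. Then
\begin{equation}\label{BW}
\|B\|_F\le Cr^7\varepsilon,\qquad \|W\|_{\op}\le Cr^7\varepsilon .
\end{equation}
For small $c_0$, $W$ is a certificate. Now (i) and (ii) follow from \cref{thm:cert}.

{\bf Step 2.} {\it A family of certificates.}
Let $X^0=Y$. Then $Z^1=Y$ and $X^1=V^1\in\cP_{C(r)}(Y)$. Hence $\|X^1-M\|_{\op}\le2\varepsilon$ and $\|X^1-M\|_F\le2\sqrt{2r}\,\varepsilon$. With $X^\star=\hX+\gamma B$, \eqref{fejer} and \eqref{BW} give
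\begin{equation}\label{ball}
\|X^t-X^\star\|_F\le C\gamma r^7\varepsilon\qquad(t\ge1).
\end{equation}
Put $\cN=T^\perp\cap\cH^\perp$, $N_t=\cP_\cN(X^t-X^\star)$ and $\delta_t=\|X^t-X^\star-N_t\|_F$. By \eqref{BW} and \eqref{ball}, $W_t=W-N_t/\gamma$ has spectral norm at most $Cr^7\varepsilon$. For small $c_0$ it is again a certificate, with $X^\star+N_t$ in the role of $X^\star$. Applying \eqref{fejer} to it gives
\begin{equation}\label{drop}
\delta_{t+1}^2\le\delta_t^2-\|u-\beta v\|_F^2-\frac\gamma4\|v\|_F^2\qquad(t\ge1).
\end{equation}

{\bf Step 3.} {\it An error bound.}
Write $X^t-X^\star-N_t=u+b$, where $u=U^{t+1}-\hX\in\cH$ and $b\in\cH^\perp$. Then $b$ is orthogonal to $\cN$. Applied to $b$, \cref{thm:angle} gives $B'$ with $B'-b\in\cN$ and $\|B'\|_F\le\tau\|\cP_Tb\|_F$. Therefore
\begin{equation}\label{bT}
\|b\|_F\le\tau\|\cP_Tb\|_F .
\end{equation}

Let $R=Z^{t+1}-V^{t+1}$. By \eqref{Z} for the certificate $W_t$ and by \eqref{ball},
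\[
\|R\|_{\op}=\sigma_{r+1}(Z^{t+1})\le\|Z^{t+1}-\hX\|_{\op}\le Cr^7\varepsilon\le\tfrac12\sigma_r(\hX).
\]
Since $(V^{t+1})^*R=0$, we have $\hX^*R=-v^*R$, and so $\|PR\|_F\le\frac12\|v\|_F$. In the same way $\|RQ\|_F\le\frac12\|v\|_F$. By \eqref{PT},
\[
\|\cP_T(Z^{t+1}-\hX)\|_F=\|\cP_T(v+R)\|_F\le2\|v\|_F .
\]
Projecting \eqref{Z} onto $T$ now gives $\|\cP_Tb\|_F\le\|u\|_F+3\gamma\|v\|_F$. With \eqref{drop} and \eqref{bT}, we obtain
\[
\delta_t^2=\|u\|_F^2+\|b\|_F^2\le C\tau^2\big(\|u-\beta v\|_F^2+\gamma^2\|v\|_F^2\big)\le C\gamma\tau^2(\delta_t^2-\delta_{t+1}^2).
\]
Thus $\delta_{t+1}^2\le(1-c\gamma^{-1}r^{-13})\delta_t^2$. Finally, $\|v\|_F^2\le4\delta_t^2/\gamma$ by \eqref{drop}, and $\delta_1\le\gamma\sigma_r(M)/2$ by \eqref{ball} if $c_0$ is small. This proves (iii).
\end{proof}

\section{Applications}
\label{sec:examples}

We apply the results of \cref{sec:convergence} to convex relaxation, to denoising and to maximum likelihood estimation.

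\subsection{Exactness of the convex relaxation}
The relaxation studied in \cite{GRG,AnC2} replaces the function $h$ in \eqref{model} by its closed convex envelope $h^{**}$.

\begin{corollary}
Under \cref{ass}, the solution $\hX$ of \eqref{hankel} is the unique minimizer of $h^{**}$ over $\cH$, and $h^{**}(\hX)=h(\hX)$.
\end{corollary}
\begin{proof}
The right-hand side of \eqref{growth} is a continuous convex minorant of $h$, and hence a minorant of $h^{**}$. Its linear term vanishes on $\cH$, and $h^{**}\le h$.
\end{proof}

\subsection{Denoising of exponential sums}
From now on we observe $y=x+e\in\CC^{2n-1}$, where $M=H(x)$ has rank $r<n$. The $e_k$ are independent circular complex Gaussian variables with mean zero and $\mathbb E|e_k|^2=s^2$.

\begin{corollary}\label{cor:gauss}
If $\sigma_r(M)\ge Cr^7s\sqrt{n\log n}$, then with probability at least $1-n^{-2}$ all conclusions of \cref{thm:main} hold for $Y=H(y)$.
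\end{corollary}
\begin{proof}
Let $N=2n-1$. Up to the order of its columns, $H(e)$ is a submatrix of the $N\times N$ circulant matrix generated by $e$. The eigenvalues of this normal matrix are circular Gaussian variables of variance $Ns^2$. By a union bound, $\|H(e)\|_{\op}\le s\sqrt{3N\log N}$ with probability at least $1-N^{-2}$.
\end{proof}

The order $s\sqrt{n\log n}$ is the information-theoretic limit for identifying the signal. For a single tone $x_k=Ae^{ik\theta}$ we have $\sigma_1(M)=n|A|$. The $N$ Fourier frequencies give orthogonal signals of norm $|A|\sqrt N$. By Fano's inequality, they cannot be reliably distinguished when $\sigma_1(M)\le cs\sqrt{n\log n}$ and $n$ is large. In particular, \cref{cor:gauss} allows the noise in each sample to be much larger than the signal.

\subsection{Maximum likelihood estimation}
Problem \eqref{hankel} gives the $k$th sample the weight $w_k$. The maximum likelihood estimator, as in \cite{BM}, uses equal weights:
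\begin{equation}\label{ml}
\hx\in\arg\min\big\{\|\xi-y\|_2:\ \xi\in\CC^{2n-1},\ \rank H(\xi)\le r\big\}.
\end{equation}
To compensate for the small values of $w_k$ at the two ends, we rescale the rows and columns. Define
\[
D=\mathrm{diag}(d_i),\quad d_i^4=\frac n{\min\{i+1,n-i\}},\qquad \cL\xi=DH(\xi)D,\qquad \lambda=2(1+\log n).
\]
Then $d_i\ge1$, $\sum_id_i^4\le n\lambda$ and $\sum_k1/w_k\le\lambda$. By the Cauchy--Schwarz inequality,
\[
\|\cL\xi\|_F^2=\sum_k\omega_k|\xi_k|^2,\qquad \omega_k=\sum_{i+j=k}d_i^2d_j^2\le n\lambda .
\]
We apply \cref{alg:PDR} with
\begin{equation}\label{fml}
Y=\cL y,\qquad f(\cL\xi)=\frac12\sum_k(n\lambda-\omega_k)|\xi_k-y_k|^2,
\end{equation}
and $f=+\infty$ outside the range of $\cL$. The function $f$ is convex, and \eqref{model} is equivalent to \eqref{ml}. The first step of the algorithm is still explicit: $U^{t+1}=\cL\xi$, where
\[
\xi_k=\frac{\sum_{i+j=k}d_id_jX^t_{ij}+\gamma(n\lambda-\omega_k)y_k}{\omega_k+\gamma(n\lambda-\omega_k)} .
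\]

We need to know that weakly damped exponential sums cannot concentrate on a few samples. Say that a polynomial $a$ annihilates $u\in\CC^N$ if $\Lambda_u$ vanishes on all multiples of $a$ in $\Pi_N$. The following inequality is of the familiar Nikolskii type.

\begin{lemma}\label{lem:flat}
Let $a$ annihilate $u\in\CC^N$. Suppose that $1\le\deg a\le2r$ and that all roots $\zeta$ of $a$ satisfy $|\log|\zeta||\le R/N$. Then
\[
\max_k|u_k|^2\le Cr^2(r^2+R)\,\|u\|_2^2/N .
\]
\end{lemma}
\begin{proof}
Let $\eta=8(r^2+R)/N$. The claim is trivial if $\eta>1/r$, so assume $\eta\le1/r$. Put $\rho=e^{-\eta}$ and $\ell=\lfloor N/(4r)\rfloor\ge N/(8r)$, so that $\rho^\ell\le e^{-r}$. Let $\kappa=(\sum_{i=1}^\ell\rho^i)^{-1}\le C\eta$. For each root $\zeta$, define
\[
F_\zeta(z)=1-\kappa\sum_{i=1}^\ell(\rho z/\zeta)^i .
\]
Then $F_\zeta(\zeta)=0$. For $z\in\TT$ and $q=z/\zeta$ we have $\rho|q|^2\le1$, and hence $\|F_\zeta-1\|_2^2\le\kappa$. Moreover,
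\[
F_\zeta(z)=\frac{1-q}{1-\rho q}+\Big(1-\frac{1-q}{1-\rho q}\Big)\frac{(\rho q)^\ell-\rho^\ell}{1-\rho^\ell}.
\]
Since $|1-\rho q|^2-\rho|1-q|^2=(1-\rho)(1-\rho|q|^2)\ge0$, this gives
\[
\|F_\zeta\|_\infty\le\rho^{-1/2}+C\rho^{\ell/2}\le1+C/r .
\]
Let $F=\prod_\zeta F_\zeta$, with the roots counted by multiplicity. It is a multiple of $a$ of degree at most $N/2$, and telescoping gives $\|F-1\|_2\le Cr\sqrt\eta$. For $k<N/2$ we have $\Lambda_u(z^kF)=0$, so $|u_k|\le\|F-1\|_2\|u\|_2$. For the other indices, reverse $u$ and replace each root by its reciprocal.
\end{proof}

\begin{theorem}[global convergence to the maximum likelihood estimator]\label{thm:ml}
Let $x_k=\sum_{j=1}^rc_jz_j^k$ with nonzero $c_j$ and distinct $z_j\in\TT$, where $r<n$. Suppose that $M=H(x)$ satisfies
\[
\sigma_r(M)\ge C_2\,r^{10}s\sqrt n\,\log^3n
\]
for a sufficiently large absolute constant $C_2$. With probability at least $1-n^{-2}$, problem \eqref{ml} has a unique solution $\hx$, and \cref{alg:PDR} with the data \eqref{fml} satisfies $U^t\to\cL\hx$ and $V^t\to\cL\hx$ for all $\alpha\in(1,2]$, $\gamma\ge2$ and $X^0$.
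\end{theorem}
\begin{proof}
For $u\in\CC^{2n-1}$, put $A_u=H((nu_k/w_k)_k)$, so that
\begin{equation}\label{Au}
\langle A_u,H(\xi)\rangle=n\,\mathrm{Re}(u^*\xi).
\end{equation}
Let $\varepsilon=\|D^{-2}A_e\|_{\op}$. We divide the proof into three steps.

{\bf Step 1.} {\it The noise and the estimation error.}
We use the following bound \cite[Theorem 1.5]{Tro}. If $G_k$ are fixed $n\times n$ matrices, $\chi_k$ are independent standard real Gaussian variables, and $\nu$ bounds the spectral norms of $\sum_kG_kG_k^*$ and $\sum_kG_k^*G_k$, then
\[
\mathbb P\Big(\Big\|\sum_k\chi_kG_k\Big\|_{\op}\ge t\Big)\le2n\exp\big(-t^2/(2\nu)\big).
\]
The matrix $D^{-2}A_e$ is such a series. Each $G_k$ is supported on one antidiagonal, so the two sums are diagonal. Since $w_{i+j}\ge\min\{i+1,n-i\}$, the $(i,j)$ entry has variance at most $ns^2/w_{i+j}$. We may thus take $\nu=n\lambda s^2$. With probability at least $1-n^{-2}$ we get $\varepsilon\le Cs\sqrt n\log n$, and hence
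\begin{equation}\label{small}
r^{10}\lambda^2\varepsilon\le(C/C_2)\,\sigma_r(M).
\end{equation}
We work on this event.

The number $\|D^{-1}A_eD^{-1}\|_{\op}^2$ is the spectral radius of $D^{-2}A_eD^{-2}A_e^*$. As $A_e^*=\overline{A_e}$, it follows that
\begin{equation}\label{DAD}
\|D^{-1}A_eD^{-1}\|_{\op}\le\varepsilon .
\end{equation}
Let $\hx$ be any solution of \eqref{ml}, and put $\Delta=\hx-x$ and $X=H(\hx)$. Optimality, \eqref{Au} and \eqref{DAD} give
\[
n\|\Delta\|_2^2\le2\langle D^{-1}A_eD^{-1},\cL\Delta\rangle\le2\varepsilon\sqrt{2r}\sqrt{n\lambda}\,\|\Delta\|_2 .
\]
Therefore
\begin{equation}\label{Delta}
\|X-M\|_F^2\le n\|\Delta\|_2^2\le8r\lambda\varepsilon^2 .
\end{equation}
For large $C_2$, we conclude that $\sigma_r(X)\ge\sigma_r(M)/2$ and $\|X-M\|_{\op}\le\sigma_r(X)/4$.

{\bf Step 2.} {\it Let $P$ be the orthogonal projector onto the range of $X$. Then}
\begin{equation}\label{flat}
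\max_iP_{ii}\le Cr^6/n,\qquad \max_k|\Delta_k|^2\le Cr^6\|\Delta\|_2^2/n .
\end{equation}
The polynomial $a_0=\prod_j(z-z_j)$ annihilates $x$ and every vector $u'$ in the range of $M$. By \cref{lem:flat}, $|u'_i|^2\le\mu\|u'\|_2^2/n$ with $\mu=Cr^4$. If $n<25\mu$, then \eqref{flat} is trivial. Otherwise put $\ell=\lfloor n/(25\mu)\rfloor\ge n/(50\mu)$.

A unit vector $u$ in the range of $X$ can be written as $Xv$ with $\|v\|_2\le1/\sigma_r(X)$. It is within $\frac14$ of $u'=Mv$. So any $\ell$ entries of $u$ have Euclidean norm at most $\frac14+\frac54\cdot\frac15=\frac12$.

Write $\ker X=a\Pi_m$ as in \eqref{kernel}. The range of $X$ consists of all $u$ such that $\Lambda_u$ vanishes on $a\Pi_m$. If $\deg a<r$, it would contain the last coordinate vector, contrary to what we have just shown. So $\deg a=r$, and $a$ annihilates $\hx$ and the range of $X$.

For each root $\zeta$ of $a$, this range contains $(1,\zeta,\dots,\zeta^{n-1})$. If $|\zeta|<1$, the first $\ell$ entries carry at least the fraction $1-|\zeta|^{2\ell}$ of its squared norm, and hence $|\zeta|^{2\ell}\ge\frac34$. If $|\zeta|>1$, the last $\ell$ entries give $|\zeta|^{-2\ell}\ge\frac34$. Thus $|\log|\zeta||\le Cr^4/n$. Applying \cref{lem:flat} to the range of $X$ with the polynomial $a$, and to $\Delta$ with the polynomial $a_0a$, proves \eqref{flat}.

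{\bf Step 3.} {\it Construction of a certificate.}
Let $T$ be the tangent space at $X$. The matrices $X$ and $A_e$ are symmetric, so \eqref{PT} and \eqref{flat} give
\[
\|\cP_TA_e\|_F\le2\|PA_e\|_F\le2\varepsilon\|PD^2\|_F=2\varepsilon\Big(\sum_iP_{ii}d_i^4\Big)^{1/2}\le Cr^3\sqrt\lambda\,\varepsilon .
\]
By \eqref{Delta} and \eqref{flat},
\[
\|A_\Delta\|_F^2=n^2\sum_k\frac{|\Delta_k|^2}{w_k}\le Cr^6\lambda\,n\|\Delta\|_2^2\le Cr^7\lambda^2\varepsilon^2 .
\]
The matrix $A=A_{y-\hx}=A_e-A_\Delta$ is orthogonal to $T\cap\cH$, by \cref{lem:curve} and \eqref{Au}. \Cref{thm:angle} provides $B\in\cH^\perp$ with $A-B\in T^\perp$ and $\|B\|_F\le Cr^{10}\lambda\varepsilon$. Put
\[
\hX=\cL\hx=DXD,\qquad W=\lambda D^{-1}(A-B)D^{-1}.
\]
Then $\hX^*W=0$ and $W\hX^*=0$. By \eqref{small} and \eqref{DAD}, for large $C_2$,
\[
\|W\|_{\op}\le\lambda\big(\varepsilon+\|A_\Delta\|_F+\|B\|_F\big)\le Cr^{10}\lambda^2\varepsilon\le\tfrac14\sigma_r(X)\le\tfrac14\sigma_r(\hX).
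\]
Finally, \eqref{Au} gives, for every $\xi$,
\[
\langle Y-\hX-W,\cL\xi\rangle=\mathrm{Re}\sum_k(n\lambda-\omega_k)\overline{(\hx_k-y_k)}\,\xi_k .
\]
This says that $Y-\hX-W\in\partial f(\hX)$. So $W$ is a certificate for $\hX$, and \cref{thm:cert} completes the proof.
\end{proof}

\section{Concluding remarks}
\label{sec:conclude}

We have shown that the PDR method with a large step-size solves the square Hankel low rank approximation problem from every starting point when the spectral norm of the noise is at most $c_0r^{-7}\sigma_r(M)$. A weighted form of the method computes the maximum likelihood estimator for undamped signals under the condition of \cref{thm:ml}. Both results follow from a lower bound on the angle between the two constraint sets that depends only on the rank.

The powers of $r$ come from the interpolation argument, and we do not expect them to be optimal. By \cref{rem:sharp}, the best exponent in \cref{thm:angle} lies between $1/2$ and $13/2$. The linear rate is proved only for \eqref{hankel} with $X^0=Y$ and exact singular value decompositions. Rectangular and block Hankel matrices are not covered. We also leave open whether \cref{ass} can be replaced by a condition on the data alone, of the form $\sigma_{r+1}(Y)\le c\,r^{-C}\sigma_r(Y)$.

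\end{document}
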